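# Dynamical low-rank approximation without a lower bound on the smallest retained singular value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-optimality theorem of Koch and Lubich bounds the error of the dynamical rank-$r$ approximation of a matrix $A(t)$ with bounded derivative, provided that the $r$th singular value is large compared with the best-approximation error. Here this hypothesis is imposed at an arbitrary index $q\le r$ instead. If the $q$th singular value stays above a fixed positive number and the distance to the rank-$q$ matrices is at most $d$, then the error on a fixed time interval is $O(d^{2/3})$ as $d\to0$. The other singular values of the approximation may be arbitrarily small, and the normal component of the derivative need not be small. For $q<r$, matrices with at least $2r$ rows and columns, and $d$ below an explicit threshold, the worst-case error is determined up to absolute constants in all parameters. Related bounds are given in the spectral norm, for smoother data, and for Lipschitz matrix differential equations.

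## 1. Introduction

The dynamical low-rank approximation of a time-dependent matrix $A(t)\in\mathbb R^{m\times n}$ is the curve $Y(t)$ in the manifold $\mathcal M_r$ of rank-$r$ matrices that starts at a truncated singular value decomposition (SVD) of $A(0)$ and satisfies

$$\dot Y=P(Y)\dot A, \tag{1.1}$$

where $P(Y)$ is the orthogonal projection onto the tangent space at $Y$. We ask how far $Y$ can move away from $A$ when $A$ is known to stay close to a matrix of low rank. For an index $1\le q\le r$, let $X$ be the best rank-$q$ approximation to $A$, and suppose that on $[0,t]$

$$\sigma_q(A)\ge\rho,\qquad \|A-X\|\le d,\qquad \|\dot A\|_2\le\mu. \tag{1.2}$$

Put $\ell=\mu t/\rho$. The quasi-optimality theorem of Koch and Lubich [7, Theorem 5.1] treats $q=r$. It gives $\|Y-X\|\le16\ell e^{8\ell}d$, provided that $d\le\rho/16$ and that this bound is at most $\rho/8$. The rank of the computation must therefore sit exactly at a wide gap in the singular values. If the rank is taken larger as a precaution, the theorem may give no information.

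We remove this restriction. With $p=r-q$ and $k=\min(p,q)$, let

$$\omega=(1+\ell)d+\Big(\big(\sqrt p+\sqrt k\,\ell\big)\,d^2\mu t\Big)^{1/3}.$$

The results are as follows.

(a) Under (1.2), if $(1+\ell)\omega\le\rho/600$, then $\|Y-A\|\le27\omega$ (Theorem 5.1). For $q=r$ the cube root vanishes, and this is a quasi-optimality bound. Our main concern is $q<r$, where the bound is $O(d^{2/3})$ and does not involve $\sigma_r(A)$ or $\sigma_r(Y)$.

(b) For $q<r$ and $m,n\ge2r$, this bound is attained up to an absolute factor throughout its range of validity. For fixed $p\ge1$, that range extends to $\ell$ of order $(\rho/d)^{2/5}$, and this order cannot be improved (Theorem 5.3). Thus a single superfluous rank changes the worst-case error from order $d$ to order $d^{2/3}$.

(c) If $\dot A$ is bounded in the Frobenius norm, then smallness of $\sigma_{q+1}(A)$ can replace smallness of $d$. The resulting bound in the spectral norm is independent of $m,n,q$, and uniform in $r$ (Theorem 5.4).

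(d) If $q<r$ and $A$ is bounded together with its first $\nu$ derivatives, then the error is $O(d^{1-1/(3\nu)})$ for fixed values of the other parameters. This exponent is also sharp for $m,n\ge2r$ (Theorem 5.5).

We now relate these statements to earlier work. The quasi-optimality theorem has been carried over to tensor formats [9] and to random partial differential equations [10]. Feppon and Lermusiaux [4] sharpened it to a bound that depends on the gap $\sigma_r-\sigma_{r+1}$. These estimates degenerate with the smallest retained singular value.

Estimates that are insensitive to this singular value assume instead that a derivative is small. The overapproximation result [7, Theorem 5.3] requires a splitting of $A$ into a rank-$q$ matrix and a remainder whose derivative is at most $\varepsilon$. It bounds the growth of the error by $6t\varepsilon$ for $\ell\le1/16$; see [8] for a discrete counterpart. The robust bounds of Kieri, Lubich, and Walach [5], and those of [6], require the normal component of the vector field to be small. The role of this assumption in the present theory is discussed in [3, section 1.2]. Neither assumption follows from (1.2), however small $d$ is.

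For $q<r$ we compare with the best approximation of rank $q$, because a comparison at rank $r$ is impossible. For $A(s)=\operatorname{diag}(\rho I_q,\epsilon I_p,s)$ the solution of (1.1) is constant and has error $s$, while the best rank-$r$ error is at most $\epsilon$.

Section 2 describes the identity behind the exponent $2/3$. Section 3 constructs three examples, and section 4 collects geometric estimates. The theorems are proved in section 5, and section 6 extends (a) to matrix differential equations.

*Notation.* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $\|H\|_{(q)}=(\sum_{i\le q}\sigma_i(H)^2)^{1/2}$. The Moore–Penrose inverse of $Y$ is $Y^+$, with transpose $Y^{+T}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

## 2. The differential equation and its defect

For a matrix $Y$ of any rank, let $P_Y=YY^+$ and $Q_Y=Y^+Y$, with complementary projections $P_Y^\perp$ and $Q_Y^\perp$. By [7, Lemma 4.1], the projections onto the tangent and normal spaces of the fixed-rank manifold through $Y$ are

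$$P(Y)Z=P_YZ+P_Y^\perp ZQ_Y,\qquad P^\perp(Y)Z=P_Y^\perp ZQ_Y^\perp. \tag{2.1}$$

Hence $N$ is *normal at* $Y$ exactly when $Y^TN=0$ and $NY^T=0$.

Let $A$ be continuously differentiable. A solution of (1.1) has a bounded derivative, so it can cease to exist only by converging to a matrix of lower rank. We then continue it by (1.1) at that rank, and we do the same if the initial rank is below $r$. This defines a Lipschitz curve $Y$ of rank at most $r$ that satisfies (1.1) at all but finitely many times. Our upper bounds apply to this curve, so no existence assumption is needed. In the examples the rank never drops.

The *defect*

$$N=\dot A-\dot Y=P^\perp(Y)\dot A$$

is normal at $Y$ and satisfies $\|N\|_2\le\|\dot A\|_2$ and $\|N\|\le\|\dot A\|$. For any splitting $Y=B+E$, normality gives

$$B^TN=-E^TN,\qquad NB^T=-NE^T,\qquad B^TNB^T=E^TNE^T. \tag{2.2}$$

To see the use of the last identity, take $E=A$, so that $B=Y-A$ and $\dot B=-N$. A simple singular value $h>0$ of $B$, with singular vectors $u,v$, then satisfies

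$$h^2|\dot h|=|v^TB^TNB^Tu|\le\|A\|_2^2\,\|\dot A\|_2 .$$

So when all of $A$ is of size $d$, the cube of $h$ grows at a rate of at most $3d^2\mu$. The work in sections 4 and 5 is to retain this estimate when $A$ also has a large moving part of rank $q$.

## 3. Three examples

We call a pair $(A,Y)$ of continuous, piecewise smooth curves a *run* if $Y$ has constant rank and $\dot A-\dot Y$ is normal at $Y$. Then (1.1) holds. The *length* of the run is $\int\|\dot A\|$. Reparametrizations and block diagonal sums of runs are runs. A run of length at most $\mu t/2$ can be parametrized smoothly on $[0,t]$ with $\|\dot A\|\le\mu$, by coming to rest at its corners.

We use two elementary moves.

- In a *tangential move*, $Y$ follows any path of constant rank, and $A-Y$ is fixed.
- In a *normal move*, $Y$ is fixed, and $A$ follows a segment in a direction normal at $Y$.

As in the commutator constructions of nonholonomic control, a closed path of $A$ composed of such moves need not be closed for $Y$.

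*First example.* We work with $2\times2$ matrices. Let $0<\gamma\le h$ and $0\le\theta\le\gamma/h$, and set

$$Y_s=h\begin{pmatrix}1&s\\ s&s^2\end{pmatrix},\qquad N_s=\begin{pmatrix}s^2&-s\\ -s&1\end{pmatrix}.$$

Then $N_s$ is normal at $Y_s$. Starting from $Y=Y_0$ and any $A$, perform the following moves.

1. Move $Y$ tangentially along $Y_s$ to $Y_\theta$, and then add $-\gamma N_\theta$ to $A$ by a normal move.
2. Move $Y$ along $Y_s$ to $Y_{-\theta}$, and then add $-\gamma N_{-\theta}$.
3. Move $Y$ back to $Y_0$, then along a segment to $\operatorname{diag}(h+2\gamma\theta^2,0)$, and then add $2\gamma N_0$.

The normal increments sum to $-\operatorname{diag}(2\gamma\theta^2,0)$ and cancel the tangential ones. Hence $A$ describes a closed loop. Its length is at most $(4\sqrt6+2+6)\gamma\le18\gamma$, so $A$ stays within $9\gamma$ of its starting point. For $\theta=\gamma/h$ the loop increases $h^3$ by at least $6\gamma^3$, and smaller values of $\theta$ give every smaller increase. Repeating the loop, we can take $Y$ from $\operatorname{diag}(h_0,0)$ to $\operatorname{diag}(h_1,0)$, for any $\gamma\le h_0\le h_1$, with

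$$\text{length}\le18\,h_1^3/\gamma^2. \tag{3.1}$$

If we start from $A=Y=\operatorname{diag}(\gamma,0)$, then $\|A\|\le10\gamma$ throughout, and the final error is $h_1-\gamma$.

*Second example.* The loop becomes less effective as $h$ grows. We now use the motion of a dominant part, of size $\lambda$, to keep the superfluous singular value small while the error accumulates. Let $j\ge1$ be an integer with $3j\gamma\le\lambda$, and put $h=(\gamma^2\lambda/j)^{1/3}$. Then $h\ge\gamma$ and $2jh\le\lambda$.

Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb R^3$, let $u_1,u_2$ be an orthonormal basis of $\operatorname{span}(e_1,e_2)$, and let $E_0=\gamma e_2e_2^T$. Consider the states

$$Y=\lambda u_1e_1^T+g\,u_2e_2^T,\qquad A=u_1(\lambda e_1-\xi e_2)^T+E_0,$$

with $g\ge\gamma$ and $\xi\ge0$. They satisfy

$$Y-A=we_2^T-E_0,\qquad w=\xi u_1+gu_2.$$

We start with $u_i=e_i$, $\xi=0$, and $g=\gamma$, so that $Y=A$. Two operations are available.

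- The first example, applied with left basis $u_2,e_3$ and right basis $e_2,e_3$, raises $g$ and leaves $u_1,u_2,\xi$ unchanged.
- Rotating $(u_1,u_2)$ with $w$ fixed, so that $u_1$ turns toward $w$, is a tangential move that lowers $g$. Its length per unit angle is $(\lambda^2+\|w\|^2)^{1/2}$.

First raise $g$ to $h$. Then repeat the following cycle $j^2$ times: raise $g$ to $2h$, and rotate until $g=h$. During the $i$th rotation we have $\|w\|^2=(3i+1)h^2\le\lambda^2$, and the angle is at most $\arcsin(2h/\|w\|)\le\pi/\sqrt{3i}$. The rotations therefore have total length at most $6j\lambda$. By (3.1), the other operations have total length at most $162j^2h^3/\gamma^2=162j\lambda$. The final error is at least $(3j^2+1)^{1/2}h-\gamma\ge jh$. Thus

$$\text{length}\le168\,j\lambda,\qquad \text{final error}\ge(j^2\gamma^2\lambda)^{1/3}. \tag{3.2}$$

Throughout, $Y$ has rank 2, and $A$ is within $10\gamma$ of a rank-1 matrix of norm at least $\lambda$.

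*Third example.* Let $\gamma\le\lambda/300$. We continue the second example until the error is comparable to $\lambda$, preserving the two properties just stated.

Rotate further until $g=\gamma$, at which point $jh\le\xi\le\lambda$. By a tangential move, turn both vectors of the term $\gamma u_2e_2^T$ of $Y$ into $e_3$. By another, turn the vector $e_1$ in the term $\lambda u_1e_1^T$ into $-e_2$. All these turns are along quarter circles. The length used is at most $C\lambda$, and $A$ stays within $3\gamma$ of a rank-1 matrix of norm at least $\lambda$. After constant orthogonal changes of bases, we have reached

$$Y=\operatorname{diag}(\lambda,0,\gamma),\qquad A=\operatorname{diag}(\lambda+\xi,0,0)+E_1,\qquad\|E_1\|\le3\gamma.$$

If $\xi\ge0.06\lambda$, we stop. Otherwise we raise the entry $\lambda+\xi$ to $3\lambda$ by a tangential move. From then on we vary only the leading $2\times2$ blocks of $A-E_1$ and $Y$, taking them to be

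$$\Omega\begin{pmatrix}\sigma&b\\ b&b^2/\sigma\end{pmatrix}\Omega^T\qquad\text{and}\qquad \Omega\begin{pmatrix}\sigma-z&0\\0&0\end{pmatrix}\Omega^T,$$

where $\Omega$ is the rotation by an angle $\alpha$. Both blocks have rank 1 if $\sigma>|z|$. Differentiating their difference with respect to $\alpha$ shows that we have a run if

$$z'=2b,\qquad b'=b^2/\sigma-z.$$

Write $z=a\cos\phi$ and $\sqrt2\,b=-a\sin\phi$, starting from $a=\xi$ and $\phi=0$. We are free to choose $\sigma$, and we take $\sigma=6\lambda/(2-\sin\phi)\in[2\lambda,6\lambda]$. In terms of $x=6\lambda/a$ and $\chi=\frac12\sin^2\phi\,(2-\sin\phi)\in[0,\frac32]$, the equations become

$$\phi'=\sqrt2\Big(1-\frac{\chi\cos\phi}{x}\Big),\qquad \frac{dx}{d\phi}=\frac{\chi\sin\phi}{1-\chi\cos\phi/x}.$$

While $x\ge100$, we have $1\le\phi'\le2$, $\|A'\|\le C\lambda$, and $|dx/d\phi-\chi\sin\phi|\le0.023$. Since $\int_0^{2\pi}\chi\sin\phi\,d\phi=-3\pi/8$, each period of $\phi$ lowers $x$ by more than 1. We therefore reach $x=100$, that is, $a=0.06\lambda$, after a length of at most

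$$C\lambda^2/\xi\le C\lambda\big(\lambda/(j\gamma)\big)^{2/3}.$$

In either case the final error is at least $0.06\lambda-3\gamma$. Choosing $j=\lfloor(\lambda/\gamma)^{2/5}\rfloor$, which satisfies $3j\gamma\le\lambda$, we obtain for the whole run

$$\text{length}\le C\lambda(\lambda/\gamma)^{2/5},\qquad\text{final error}\ge\lambda/20. \tag{3.3}$$

## 4. Weingarten map and curvature bounds

For $R\in\mathcal M_q$ and $H$ normal at $R$, define

$$W_HZ=HZ^TR^{+T}+R^{+T}Z^TH.$$

On the tangent space this is the Weingarten map of $\mathcal M_q$. The map and the relation (4.3) below are known [1, 4]. We include a proof because several norms are needed.

**Lemma 4.1.** *With $\sigma=\sigma_q(R)$, we have for every $Z$*

$$\|W_HZ\|\le\sigma^{-1}\|H\|_2\|Z\|,\qquad \|W_HZ\|_2\le\sigma^{-1}\|H\|_2\|Z\|_2, \tag{4.1}$$

$$\|W_HZ\|\le\sqrt2\,\sigma^{-1}\|H\|_{(q)}\|Z\|_2. \tag{4.2}$$

*If $R(t)\in\mathcal M_q$ and $H(t)$, normal at $R(t)$, are differentiable and $B=R+H$, then*

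$$\dot R=P(R)\dot B+W_H\dot R. \tag{4.3}$$

*Proof.* The two terms of $W_HZ$ have orthogonal column spaces and orthogonal row spaces. The first depends only on $P_RZQ_R^\perp$, and the second only on $P_R^\perp ZQ_R$. This gives (4.1). Each term has rank at most $q$ and $i$th singular value at most $\sigma_i(H)\|Z\|_2/\sigma$, which gives (4.2).

Differentiating $R^TH=0$ and $HR^T=0$ yields $P_R\dot H=-R^{+T}\dot R^TH$ and $\dot HQ_R=-H\dot R^TR^{+T}$. Hence $P(R)\dot H=-W_H\dot R$, and (4.3) follows. ∎

The SVD truncated after $q$ terms is a smooth function of the matrix wherever $\sigma_q>\sigma_{q+1}$. We may therefore apply (4.3) to $A=X+(A-X)$. Using (4.1) and the bound $\|P(X)Z\|_2\le\sqrt2\|Z\|_2$ from (2.1), we obtain

$$\|\dot X\|_2\le2\|\dot A\|_2,\qquad\|\dot X\|\le2\|\dot A\|\qquad\text{if }\ \sigma_q(A)\ge\rho,\ \ \sigma_{q+1}(A)\le\rho/16. \tag{4.4}$$

The bounds (4.5) in the next lemma are of the kind found in [7, Lemma 4.2] and [12]. The bound (4.6) shows that the exchange between tangential and normal errors cancels to leading order.

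**Lemma 4.2.** *Let $X\in\mathcal M_q$ with $\sigma_q(X)\ge\rho$, let $Z$ be tangent at $X$, and let $R=X+D$ be a matrix of any rank with $\|D\|\le\rho/8$. Then*

$$\|P^\perp(R)D\|\le\rho^{-1}\|D\|^2,\qquad\|P^\perp(R)Z\|\le3\rho^{-1}\|D\|\,\|Z\|_2. \tag{4.5}$$

*If moreover $R\in\mathcal M_q$ and $G$ is normal at $R$, then*

$$|\langle G,Z\rangle+\langle D,W_GZ\rangle|\le8\rho^{-2}\|G\|\,\|D\|^2\|Z\|_2. \tag{4.6}$$

*Proof.* (a) We have $P_R^\perp X=-P_R^\perp D$ and $XQ_R^\perp=-DQ_R^\perp$. Inserting these into $X=XX^+X$ and $Z=XX^+Z+ZX^+X-XX^+ZX^+X$ gives

$$P^\perp(R)D=-P^\perp(R)(DX^+D),$$

$$P^\perp(R)Z=-P^\perp(R)\big(DX^+Z+ZX^+D+DX^+ZX^+D\big).$$

This proves (4.5).

(b) Since $\langle D,W_GZ\rangle=\langle G,DR^+Z+ZR^+D\rangle$, the sum in (4.6) equals

$$\big\langle G,\ D(R^+-X^+)Z+Z(R^+-X^+)D-DX^+ZX^+D\big\rangle.$$

Wedin's identity [11],

$$R^+-X^+=-R^+DX^++R^+R^{+T}D^TP_X^\perp+Q_R^\perp D^TX^{+T}X^+,$$

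together with $\sigma_q(R)\ge\frac78\rho$, gives $\|R^+-X^+\|_2\le\frac72\rho^{-2}\|D\|$. The bound (4.6) follows. ∎

The last lemma concerns the defect. For $H=\sum_ih_iu_iv_i^T$, written as an SVD with $h_i>0$, and a threshold $0<\tau\le\infty$, we split

$$H=G+K,\qquad G=\sum_i(h_i-\tau)_+\,u_iv_i^T,\qquad K=\sum_i\min(h_i,\tau)\,u_iv_i^T. \tag{4.7}$$

This is the familiar soft thresholding of singular values; see, e.g., [2]. Here it enters only the analysis.

**Lemma 4.3.** *Let $Y=R+H+E$ with $R\in\mathcal M_q$ and $H$ normal at $R$, and let $N$ be normal at $Y$. Then*

$$\|P(R)N\|\le\frac{\sqrt2}{\sigma_q(R)}\min\big(\|E\|\,\|N\|_2,\ \|E\|_2\|N\|\big), \tag{4.8}$$

$$|\langle G,N\rangle|\le\min\Big(\frac{\|E\|^2\|N\|_2}{4\tau},\ \frac{\|G\|\,\|E\|_2^2\|N\|}{\tau^2}\Big). \tag{4.9}$$

*Proof.* We use (2.2) with $B=R+H$. It gives $P_RN=R^{+T}B^TN=-R^{+T}E^TN$, and likewise $NQ_R=-NE^TR^{+T}$. With (2.1) this proves (4.8).

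Let $M=\sum_i(h_i-\tau)_+h_i^{-2}\,v_iu_i^T$. Then $G=BMB$, and hence

$$\langle G,N\rangle=\langle M,B^TNB^T\rangle=\langle M,E^TNE^T\rangle=\langle EM,NE^T\rangle.$$

Since $\|M\|_2\le1/(4\tau)$ and $\|M\|\le\|G\|/\tau^2$, we obtain (4.9). ∎

## 5. Approximation properties

In this section $A$ is continuously differentiable on $[0,t]$, and $Y$ is the solution described in section 2, with $Y(0)$ an SVD of $A(0)$ truncated after $r$ terms. As before, $1\le q\le r$, $p=r-q$, $k=\min(p,q)$, and $X$ is the best rank-$q$ approximation to $A$. We write $E=A-X$.

### 5.1. An error bound for every rank $r\ge q$

We assume that, with positive numbers $\rho,d,\mu$,

$$\sigma_q(A(s))\ge\rho,\qquad\|E(s)\|\le d,\qquad\|\dot A(s)\|_2\le\mu\qquad\text{for }0\le s\le t. \tag{5.1}$$

Let $\varepsilon\in(0,\mu]$ be a bound for $\|N\|_2$ on $[0,t]$. This is not an additional assumption, since $\varepsilon=\mu$ is always admissible. Put

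$$\ell=\mu t/\rho,\qquad\kappa=\sqrt p+\sqrt k\,\ell,\qquad\omega=(1+\ell)d+(\kappa d^2\varepsilon t)^{1/3}. \tag{5.2}$$

**Theorem 5.1.** *Suppose that (5.1) holds and that*

$$(1+\ell)\,\omega\le\rho/600. \tag{5.3}$$

*Then $\|Y(s)-A(s)\|\le27\,\omega$ for $0\le s\le t$.*

The proof splits the error into three parts. Let $R$ be the best rank-$q$ approximation to $B=Y-E$, so that $H=B-R$ is normal at $R$. Split $H=G+K$ by (4.7) with a constant threshold $\tau$, and set $D=R-X$. Then

$$Y-A=D+G+K. \tag{5.4}$$

The part $K$ is controlled by the threshold and the rank of $Y$. The other two parts are measured together by

$$\psi=\big(\|D\|^2+\|G\|^2\big)^{1/2}.$$

The following lemma allows a perturbation $f$, which is zero until section 6.

**Lemma 5.2.** *Let $\dot Y=\dot A-N+f$. Suppose that at some time $\sigma_q(X)\ge\rho$, $\|\dot X\|_2\le2\mu$, and $\psi\le\rho/16$. Suppose also that, for a number $\eta\le\rho/16$,*

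$$\|K\|_2\le\eta,\qquad\|W_K\dot X\|+\|P(R)N\|\le5\mu\rho^{-1}\eta. \tag{5.5}$$

*Then $\sigma_q(B)-\sigma_{q+1}(B)\ge\frac34\rho$, and at that time*

$$\frac12\frac{d}{ds}\psi^2\le32\mu\rho^{-2}\psi^3+7\mu\rho^{-1}\eta\,\psi+|\langle G,N\rangle|+\tfrac76\psi\|f\|. \tag{5.6}$$

*Proof.* (a) We have $\sigma_q(B)=\sigma_q(R)\ge\frac78\rho$ and $\sigma_{q+1}(B)=\|H\|_2\le\psi+\eta\le\frac18\rho$. Thus $R$ and $H$ depend smoothly on $B$. Since $\dot B=\dot X-N+f$, equation (4.3) gives

$$\dot D=\Phi_1+\Phi_2+W_H\dot D,$$

where

$$\Phi_1=W_G\dot X-P^\perp(R)\dot X,\qquad\Phi_2=W_K\dot X-P(R)N+P(R)f.$$

By (4.2) and (4.5),

$$\|\Phi_1\|\le2\mu\rho^{-1}\big(\tfrac87\sqrt2\,\|G\|+3\|D\|\big)\le7\mu\rho^{-1}\psi.$$

By (4.1), the operator norm of $W_H$ is at most $\frac87(\psi+\eta)/\rho\le\frac17$. Therefore

$$\|W_H\dot D\|\le\tfrac43\rho^{-1}(\psi+\eta)\|\Phi_1\|+\tfrac16\|\Phi_2\|\le\tfrac{28}3\mu\rho^{-2}(\psi+\eta)\psi+\tfrac16\|\Phi_2\|. \tag{5.7}$$

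(b) The matrix $K$ is the point nearest to $H$ in the closed convex set $\{Z:\|Z\|_2\le\tau\}$. Hence $\frac12\|G\|^2$ is a continuously differentiable function of $H$ with gradient $G$. As $G$ is normal at $R$,

$$\frac12\frac d{ds}\|G\|^2=\langle G,\dot B-\dot R\rangle=\langle G,\dot X-N+f\rangle.$$

Adding $\langle D,\dot D\rangle$, we obtain

$$\frac12\frac d{ds}\psi^2=\big(\langle D,\Phi_1\rangle+\langle G,\dot X\rangle\big)+\langle D,\Phi_2+W_H\dot D\rangle+\langle G,f-N\rangle.$$

(c) The first bracket equals

$$\langle G,\dot X\rangle+\langle D,W_G\dot X\rangle-\langle P^\perp(R)D,P^\perp(R)\dot X\rangle,$$

which is at most $22\mu\rho^{-2}\psi^3$ by Lemma 4.2. By (5.5), (5.7), and $\psi\le\rho/16$, the second term is at most

$$\tfrac{28}3\mu\rho^{-2}\psi^3+\big(\tfrac7{12}+\tfrac{35}6\big)\mu\rho^{-1}\eta\,\psi+\tfrac76\|D\|\,\|P(R)f\|.$$

The third is at most $\|G\|\,\|P^\perp(R)f\|+|\langle G,N\rangle|$. Summing, and applying the Cauchy–Schwarz inequality to the two terms with $f$, gives (5.6). ∎

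*Proof of Theorem 5.1.* (a) Let $\omega_1=(\kappa d^2\varepsilon t)^{1/3}$. For $p\ge1$ choose $\tau=\omega_1/\kappa$, so that $d^2\varepsilon t/\tau=\omega_1^2$. For $p=0$ choose $\tau=\infty$, so that $G=0$, and read $\sqrt p\,\tau$ and $\sqrt k\,\tau$ as zero below. In both cases (4.9) gives

$$|\langle G,N\rangle|\le\omega^2/(4t). \tag{5.8}$$

Since $B=Y-E$ and $Y$ has rank at most $r$, Weyl's inequality yields $\sigma_{p+i}(H)=\sigma_{r+i}(B)\le\sigma_i(E)$. Thus the first $p$ singular values of $K$ are at most $\tau$, and the squares of the others sum to at most $d^2$. It follows that

$$\|K\|\le\sqrt p\,\tau+d\le\omega,\qquad\|K\|_2\le\|K\|_{(q)}\le\eta:=\sqrt k\,\tau+d.$$

Note that $\eta\le\omega$ and $\ell\eta\le\omega$. By (4.4), $\|\dot X\|_2\le2\mu$. Whenever $\psi\le\rho/16$, the bounds (4.2) and (4.8) give

$$\|W_K\dot X\|+\|P(R)N\|\le\tfrac87\sqrt2\,\mu\rho^{-1}(2\eta+d)\le5\mu\rho^{-1}\eta,$$

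so Lemma 5.2 applies.

(b) Initially $B=X+(Y-A)$, where $Y-A$ is normal at $X$ and has norm at most $d<\rho$. Hence $D(0)=0$ and $\psi(0)\le d$. Consider the largest interval starting at 0 on which $\sigma_q(B)>\sigma_{q+1}(B)$ and $\psi\le\rho/16$. On it define

$$y(s)=\Big(\psi(s)^2+\omega^2\big(1-\tfrac{s}{2t}\big)\Big)^{1/2}.$$

Then $y>0$, $y\ge\psi$, and $y(0)\le2\omega$. By (5.6) and (5.8),

$$\dot y\le\beta y^2+7\mu\rho^{-1}\eta,\qquad\beta=32\mu\rho^{-2}. \tag{5.9}$$

Integration gives

$$y(s)\le9\omega+\beta\int_0^sy^2. \tag{5.10}$$

By (5.3), $9\omega\beta t=288\ell\omega/\rho\le\frac12$. Comparison with the solution of $\dot z=\beta z^2$, $z(0)=9\omega$, now yields

$$\psi(s)\le y(s)\le\frac{9\omega}{1-9\omega\beta s}\le18\omega<\frac\rho{16}.$$

The gap of $B$ stays at least $\frac34\rho$, so by continuity the interval is all of $[0,t]$. Finally, (5.4) gives $\|Y-A\|\le\sqrt2\,\psi+\omega\le27\omega$. ∎

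### 5.2. Sharpness of the bound and of the time interval

For $p\ge1$ and $\varepsilon=\mu$ we have

$$(1+\ell)\,\omega/\rho\le(1+\ell)^2d/\rho+\big(\sqrt p\,(1+\ell)^5d^2/\rho^2\big)^{1/3}.$$

Condition (5.3) therefore holds when $1+\ell\le c\,p^{-1/10}(\rho/d)^{2/5}$. The next theorem shows that the bound is sharp, and that the exponent $2/5$ cannot be increased.

**Theorem 5.3.** *There are absolute constants $c,C>0$ with the following property. Let $1\le q<r$ and $m,n\ge2r$, let $\rho,\mu,t>0$ and $0<d\le\rho/16$, and define $\omega$ by (5.2) with $\varepsilon=\mu$.*

(i) *If (5.3) holds, then there is a smooth $A$ satisfying (5.1) with $\|Y(t)-A(t)\|\ge c\,\omega$.*

(ii) *If $\ell\ge C(\rho/d)^{2/5}$, then there is a smooth $A$ satisfying (5.1) with $\|Y(t)-A(t)\|\ge\rho/10$.*

*In both cases $Y$ has rank $r$ on all of $[0,t]$.*

*Proof.* All matrices below are block diagonal and are padded with zeros to size $m\times n$. The bound $\|\dot A\|_2\le\mu$ can be met if each block has length at most $\mu t/2$.

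(i) Put $\omega_2=(\sqrt p\,d^2\mu t)^{1/3}$ and $\omega_3=(\sqrt k\,\ell^2d^2\rho)^{1/3}$. Condition (5.3) implies $\ell d\le\rho$, and hence $\ell d\le\omega_3$. Thus $\omega\le d+\omega_2+2\omega_3$. We give one construction for each term.

First, take a constant diagonal $A$ with $q$ entries $\rho$ and $2p$ entries $d/\sqrt{2p}$. The error is $d/\sqrt2$.

Second, take the constant block $\rho I_q$ together with $p$ copies of the first example, with $\gamma=d/(10\sqrt p)$ and $h_1=\max\{\gamma,(\gamma^2\mu t/36)^{1/3}\}$. (If $h_1=\gamma$, no loop is made.) By (3.1), condition (5.1) can be met. The error is $\sqrt p\,(h_1-\gamma)\ge\omega_2/16-d/10$.

If $\ell<672$, then $\omega_3\le9\omega_2$, and these two constructions suffice. Otherwise take $k$ copies of the second example, with

$$\lambda=2\rho,\qquad\gamma=d/(20\sqrt k),\qquad j=\lfloor\ell/672\rfloor.$$

Here $3j\gamma\le\ell d\le\lambda$. Append to both $A$ and $Y$ the block $2\rho I_{q-k}$ and a constant nonsingular block of size $p-k$ and norm at most $d/2$. Then $A(0)=Y(0)$ has rank $r$. Moreover, $A$ stays within $d$ of a rank-$q$ matrix whose $q$th singular value is at least $2\rho$. By (3.2), condition (5.1) can be met, and the error is at least $\sqrt k\,(j^2\gamma^2\lambda)^{1/3}\ge c\,\omega_3$.

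The largest of these errors is at least a fixed multiple of $\omega$.

(ii) Take one copy of the third example with $\lambda=2\rho$ and $\gamma=d/20$. Append constant blocks of sizes $q-1$ and $p-1$ as above, and use (3.3). ∎

### 5.3. A bound in the spectral norm

For noisy data, $\|E\|$ may exceed $\rho$ although every singular value of $E$ is small. This case is covered by exchanging the roles of the two norms.

**Theorem 5.4.** *Suppose that $\sigma_q(A)\ge\rho$, $\sigma_{q+1}(A)\le\delta$, and $\|\dot A\|\le\mu$ on $[0,t]$, with $\rho,\delta,\mu>0$. Let $\ell=\mu t/\rho$ and*

$$\omega=\begin{cases}(1+\ell)\delta,&r=q,\\ (1+\ell)\delta+\big((1+\ell)^2\delta^2\mu t\big)^{1/3},&r>q.\end{cases}$$

*If $(1+\ell)\omega\le\rho/600$, then $\|Y(s)-A(s)\|_2\le27\,\omega$ for $0\le s\le t$.*

*Proof.* Take $\tau=\eta=\omega/(1+\ell)\ge\delta$. Then $\psi(0)=0$, and $\|\dot X\|\le2\mu$ by (4.4). While $\psi\le\rho/16$, condition (5.5) follows from (4.1) and the second bound in (4.8).

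If $r=q$, Weyl's inequality gives $\|H\|_2\le\delta$, so $G=0$. If $r>q$, the second bound in (4.9) gives

$$|\langle G,N\rangle|\le\psi\,\delta^2\mu/\tau^2\le\psi\,\omega/t.$$

In both cases Lemma 5.2 shows that $y=(\psi^2+\omega^2)^{1/2}$ satisfies $y(0)=\omega$ and $\dot y\le\beta y^2+8\omega/t$. This implies (5.10), and we conclude as before that $\psi\le18\omega$ on $[0,t]$. Hence $\|Y-A\|_2\le\sqrt2\,\psi+\tau\le27\omega$. ∎

### 5.4. Smoother data

Bounds on higher derivatives limit the number of loops that $A$ can make. Interpolation then makes $\dot E$ of order $d^{1-1/\nu}$, so that an estimate linear in $\dot E$, such as [7, Theorem 5.3], loses $1/\nu$ in the exponent. The true loss is one third of this.

**Theorem 5.5.** *Fix $m,n$, ranks $1\le q<r$, an integer $\nu\ge1$, and numbers $\rho,t>0$ and $\mu>\sqrt q\,\rho$. Consider all $A\in C^\nu[0,t]$ that satisfy (5.1) and $\|A^{(i)}\|\le\mu$ for $0\le i\le\nu$. Uniformly in this class,*

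$$\max_{[0,t]}\|Y-A\|=O\big(d^{\,1-1/(3\nu)}\big)\qquad\text{as }d\to0.$$

*If $m,n\ge2r$, this order is attained.*

*Proof.* Constants in this proof may depend on the fixed quantities.

(a) For small $d$, the matrix $A$ lies in a fixed compact set on which $E$ is a smooth function of $A$. Thus $\|E^{(\nu)}\|\le C$. The Landau–Kolmogorov inequality on $[0,t]$ gives

$$\max\|\dot E\|\le C\big(d+d^{1-1/\nu}\max\|E^{(\nu)}\|^{1/\nu}\big)\le Cd^{1-1/\nu}.$$

Let $e=\max\|Y-A\|$. For small $d$, Theorem 5.1 applies with $\varepsilon=\mu$ and shows that $\|Y-X\|\le e+d\le\rho/8$. Using (4.5) with $Y$ in place of $R$, we find

$$\|N\|\le\|\dot E\|+\|P^\perp(Y)\dot X\|\le C\big(d^{1-1/\nu}+e\big).$$

We apply Theorem 5.1 again, with $\varepsilon$ the smaller of this bound and $\mu$. This gives $e\le C(d^{1-1/(3\nu)}+d^{2/3}e^{1/3})$, and Young's inequality yields the upper bound.

(b) In the first example take $\gamma=d/20$, start from $A=Y=\operatorname{diag}(\gamma,0)$, and make $J=\lfloor c\gamma^{-1/\nu}\rfloor$ loops with $\theta=\gamma/h$. Append constant blocks $\rho I_q$ and $\frac{d}{2\sqrt p}I_{p-1}$.

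Each loop has seven moves. In each move, the varying block of $A$ is a polynomial of degree at most two in a parameter from $[0,1]$, with coefficients $O(\gamma)$. Traverse each move in time $t/(7J)$, using a fixed smooth parametrization that is constant near its endpoints. The derivatives of orders $1,\dots,\nu$ are then at most $C\gamma J^\nu$, so $A$ belongs to the class if $c$ and $d$ are small. The final error is at least $\gamma((6J)^{1/3}-1)$, which has the stated order. ∎

## 6. Extension to matrix differential equations

Let $A$ solve $\dot A=F(s,A)$, where $F$ is continuous and has Lipschitz constant $L$ in its second argument with respect to the Frobenius norm. The approximation is now defined by

$$\dot Y=P(Y)F(s,Y),$$

with the same initial value as before, and is continued at a lower rank if necessary. The assumptions of the next theorem concern only $L$ and the exact solution.

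**Theorem 6.1.** *Let $A$ satisfy (5.1) for some $1\le q\le r$, and define $\omega$ by (5.2) with $\varepsilon=\mu$. If $(1+\ell)e^{2Lt}\omega\le\rho/700$, then*

$$\|Y(s)-A(s)\|\le30\,e^{2Ls}\omega\qquad\text{for }0\le s\le t.$$

*Proof.* We have $\dot Y=\dot A-N+f$ with

$$N=P^\perp(Y)\dot A,\qquad f=P(Y)\big(F(s,Y)-F(s,A)\big).$$

The matrix $N$ is normal at $Y$, and $\|N\|_2\le\mu$. Part (a) of the proof of Theorem 5.1 is therefore unchanged. With the function $y$ of part (b), the splitting (5.4) gives

$$\tfrac76\|f\|\le\tfrac76L(\sqrt2\,\psi+\omega)\le2L(y+\omega).$$

This term is added to the right-hand side of (5.9). Hence $z=e^{-2Ls}(y+\omega)$ satisfies

$$z(s)\le10\omega+\beta e^{2Lt}\int_0^sz^2.$$

Since $10\omega\beta te^{2Lt}\le\frac12$, we get $z\le20\omega$. In particular $\psi\le\rho/35$, so the estimate extends to all of $[0,t]$. The result follows from $\|Y-A\|\le\sqrt2\,(y+\omega)$. ∎

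## 7. Conclusions and outlook

A bounded derivative and a sufficiently wide gap in the singular values at any index $q\le r$ are enough to control the dynamical rank-$r$ approximation. No lower bound on the further singular values and no approximate tangency are needed. Overestimating the rank does have a cost in the worst case, and Theorems 5.1 and 5.3 determine it up to absolute constants in the range (5.3).

Some questions remain. Our upper and lower bounds for the length of the time interval differ by the factor $p^{1/10}$, and we have not shown that the dependence on $\ell$ in Theorem 5.4 is optimal. The results do not cover singular values that decay without a wide gap. They also concern the exact flow only, and regularization or time stepping may act differently on the fast loops of section 3.
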